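\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\maxcut}{\mathrm{maxcut}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}

\title{Wasserstein barycenters of three-point measures are NP-hard:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Altschuler and Boix-Adser\`a proved that the value of the Wasserstein barycenter problem is NP-hard to compute, and that it is hard to approximate for every transport exponent $p\in[1,\infty)$ and every ground norm $\ell_q$. This paper gives a short proof of these theorems for the whole range of $p$ and $q$. The proof is a direct reduction from graph $3$-coloring, analyzed with H\"older's inequality, Jensen's inequality and the triangle inequality. It needs neither Multimarginal Optimal Transport nor any algorithm for convex optimization. It also gives slightly more: each input measure is uniform on three points, and the reduction is deterministic.
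\end{abstract}

\section{Introduction}\label{sec:intro}

A Wasserstein barycenter~\cite{AC} is an average of probability distributions in which closeness is measured by the cost of transporting mass. For distributions $\mu_1,\dots,\mu_k$ on $\R^d$ with equal weights, and for parameters $p\in[1,\infty)$ and $q\in[1,\infty]$, it is a distribution $\nu$ on $\R^d$ that attains
\begin{equation}\label{eq:bary}
\OPT_{p,q}:=\min_{\nu}\ \frac1k\sum_{i=1}^k \cW_{p,q}^p(\mu_i,\nu),
\qquad\text{where}\qquad
\cW_{p,q}^p(\mu,\nu):=\inf_{X\sim\mu,\,Y\sim\nu}\E\|X-Y\|_q^p .
\end{equation}
The infimum ranges over all couplings of $\mu$ and $\nu$. The case $p=q=2$ is the standard barycenter problem. In the computational version, each $\mu_i$ is a list of at most $n$ atoms with their masses, and each input number has at most $\log U$ bits.

Altschuler and Boix-Adser\`a~\cite{AB} showed that this problem is intractable when the dimension is part of the input. Their argument goes through an exponential-size linear program, a general oracle reduction based on convex optimization, and three embeddings of the \textsc{Clique} problem. This suggests the following question.
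\begin{center}
\emph{Can one write down hard barycenter instances explicitly and estimate their value by hand?}
\end{center}

\subsection{Contributions}\label{ssec:contributions}

We give such instances. The three theorems below contain Theorems 1.1, 1.2 and 1.3 of~\cite{AB}, together with the extension to uniform measures in Theorem 5.1 of that paper.

\subsubsection{Standard Wasserstein barycenters}

\begin{theorem}[Exact computation]\label{thm:exact}
Unless $\PT=\NP$, the value $\OPT_{2,2}$ cannot be computed in $\poly(n,k,d,\log U)$ time. This holds even if each $\mu_i$ is uniform on two points of $\{0,1\}^d$.
\end{theorem}

Let $R_{p,q}$ be the $p$-th power of the $\ell_q$ diameter of the union of the supports. By an \emph{approximation scheme} for $\OPT_{p,q}$ we mean an algorithm that takes $\mu_1,\dots,\mu_k$ and $\varepsilon>0$, runs in $\poly(n,k,d,\log U,R_{p,q}/\varepsilon)$ time, and returns a number within $\varepsilon$ of $\OPT_{p,q}$. A randomized scheme need only succeed with probability at least $2/3$.

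\begin{theorem}[Approximate computation]\label{thm:approx}
Unless $\NP\subseteq\BPP$, there is no randomized approximation scheme for $\OPT_{2,2}$. Unless $\PT=\NP$, there is no deterministic one. Both statements hold even if each $\mu_i$ is uniform on two points of $\{0,1\}^d$.
\end{theorem}

\subsubsection{Generalized Wasserstein barycenters}

Our main contribution is the proof of the general statement.

\begin{theorem}[All exponents and all $\ell_q$ norms]\label{thm:general}
Let $p\in[1,\infty)$ and $q\in[1,\infty]$ be fixed. Unless $\NP\subseteq\BPP$, there is no randomized approximation scheme for $\OPT_{p,q}$. Unless $\PT=\NP$, there is no deterministic one. Both statements hold even if each $\mu_i$ is uniform on three points of $\{-1,0,1\}^d$ and $d=6k$.
\end{theorem}

In~\cite{AB}, the support size $n$ grows with the instance, and the reduction for approximate computation is randomized, so that it requires the hypothesis $\NP\not\subseteq\BPP$.

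\subsection{Techniques}\label{ssec:techniques}

\paragraph*{Starting point: symmetric measures.}
Suppose we pick one atom $z_i$ of each $\mu_i$ and a center $y\in\R^d$ so as to minimize $\frac1k\sum_i\|z_i-y\|_q^p$. Up to normalization, this is the \textsc{Cheapest-Hub} problem of~\cite{AB}. In general its value is only a lower bound on $\OPT_{p,q}$, since a barycenter must also serve the atoms that were not picked. We take each $\mu_i$ to be uniform on an orbit of a single permutation of the coordinates. The images of the best tuple then cover all atoms evenly and at equal cost, so the lower bound is attained. This takes the place of the oracle reduction, and it produces uniform measures from the start.

\paragraph*{Handling all $p$ at once.}
We use one measure for each vertex of a graph and one atom for each of three colors. A tuple of atoms is then a coloring. For a proper coloring, we exhibit a center at the same distance $\rho$ from every chosen atom. For an improper coloring, we show that every center has average distance at least $\rho+1/\poly(k)$. Neither statement mentions $p$, and Jensen's inequality turns them into a gap for every $p\ge1$.

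\paragraph*{Handling all $q$.}
The longest argument in~\cite{AB} treats $1<q<\infty$, where the optimal center has no closed form. It bounds the coordinates of that center and inducts on the number of edges. We never look at the optimal center of an improper coloring. Instead we write down vectors $w_i$ with sum zero. Then $\sum_i\langle w_i,z_i-y\rangle$ does not depend on $y$, and H\"older's inequality bounds the average distance for all centers simultaneously. One choice of $w_i$ works for every $q\in(1,\infty]$. For $q=1$ we change two vectors in $\R^3$ that define the construction, and the triangle inequality suffices.

\subsection{Related work}\label{ssec:related}

\subsubsection{The original hardness proof}
The proof in~\cite{AB} rewrites~\eqref{eq:bary} as a Multimarginal Optimal Transport problem and applies the reductions of~\cite{ABmot}. These rest on the ellipsoid method and on randomized minimization of approximately convex functions. We use no result from either paper, but we keep several ideas from~\cite{AB}. They are the passage to a single tuple, coordinates indexed by the edges of a regular graph, and opposite signs as a penalty for a bad pair (their case $q=\infty$). From their case $q=1$ we take the padding by balanced signs, and the use of Jensen's inequality with an equidistant center.

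\subsubsection{Barycenters and means under a group action}
The link between barycenters of invariant measures and Fr\'echet means in a quotient space is known. For the quadratic cost it appears in the work of Monteiller et al.~\cite{Mon} on label switching, and Proposition~\ref{prop:orbit} is an elementary form of it. Mixon, Needham and Willey~\cite{MNW} reduce \textsc{Max-Cut} to computing Fr\'echet means in $\R^d/\pm$. Our treatment of $p=q=2$ amounts to combining these two ideas, with a symmetry chosen to keep the coordinates in $\{0,1\}$, and we claim no novelty for either ingredient. Encoding labels by cyclic shifts also has a precedent, in the hardness proof of Bandeira, Charikar, Singer and Zhu~\cite{BCSZ} for multireference alignment. All these results concern squared distances. What is new here, as far as we know, is the coloring instance of \S\ref{sec:general} and its analysis for all $p$ and $q$.

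\subsubsection{Other related work}
Huber and Mari\'c~\cite{HM} identify the attainable correlations of symmetric Bernoulli variables with the cut polytope, which is another reason to expect Lemma~\ref{lem:cut}. Chen et al.~\cite{Chen} prove NP-hardness of a different optimization over couplings. The hardness results of~\cite{BP,ISZ} constrain the support size of the barycenter, whereas~\eqref{eq:bary} does not. On the algorithmic side, the standard problem is solvable in polynomial time in each fixed dimension~\cite{ABfixed}. In any dimension it can be approximated within a factor $1+\eta$ in time polynomial in $(nk)^{1/\eta}$ and $d$~\cite{WX}.

\subsection{Outline}
Section~\ref{sec:prelim} proves the formula for symmetric measures and states the two classical hardness results that we use. Section~\ref{sec:standard} proves Theorems~\ref{thm:exact} and~\ref{thm:approx}. Section~\ref{sec:general} proves Theorem~\ref{thm:general} and does not depend on Section~\ref{sec:standard}. Section~\ref{sec:discussion} contains closing remarks.

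\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[k]=\{1,\dots,k\}$, and $\Z_n$ for the integers modulo $n$. Graphs are simple and undirected. A \emph{coloring} of a graph on the vertex set $[k]$ is any vector $c\in\Z_n^k$. An edge $\{u,v\}$ is \emph{monochromatic} if $c_u=c_v$, and $c$ is \emph{proper} if no edge is monochromatic. For $c\in\Z_2^k$, let $\cut(c)$ be the number of edges that are not monochromatic, and let $\maxcut(G)=\max_c\cut(c)$.

\subsection{Barycenters of orbits}

\begin{prop}[Orbit formula]\label{prop:orbit}
Let $T:\R^d\to\R^d$ be a permutation of the coordinates with $T^n=I$, and let $x_1,\dots,x_k\in\R^d$. Let $\mu_i$ be the law of $T^Jx_i$, where $J$ is uniform on $\Z_n$. Then for all $p\in[1,\infty)$ and $q\in[1,\infty]$,
\begin{equation}\label{eq:orbit}
\OPT_{p,q}=\min_{c\in\Z_n^k}\ \min_{y\in\R^d}\ \frac1k\sum_{i=1}^k\|T^{c_i}x_i-y\|_q^p .
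\end{equation}
\end{prop}

\begin{proof}
In any coupling with $\mu_i$, mass at a point $y$ travels at least as far as the nearest atom of $\mu_i$. Hence every $\nu$ satisfies
\[
\frac1k\sum_{i=1}^k\cW_{p,q}^p(\mu_i,\nu)\ \ge\ \int\frac1k\sum_{i=1}^k\min_{c_i\in\Z_n}\|T^{c_i}x_i-y\|_q^p\,d\nu(y),
\]
and the integrand is at least the right side of~\eqref{eq:orbit}. Conversely, given $c$ and $y$, let $\nu$ be the law of $T^Jy$. The pair $(T^{J+c_i}x_i,\,T^Jy)$ is a coupling of $\mu_i$ and $\nu$. Since $T$ is an isometry, its cost is $\|T^{c_i}x_i-y\|_q^p$.
\end{proof}

\subsection{Max-Cut and 3-coloring}

\begin{prop}[Garey, Johnson and Stockmeyer~\cite{GJS}]\label{prop:maxcut}
Computing $\maxcut(G)$ for an unweighted graph $G$ is $\NP$-hard.
\end{prop}

\begin{prop}[Dailey~\cite{Dailey}]\label{prop:color}
Deciding whether a $4$-regular graph has a proper $3$-coloring is $\NP$-hard.
\end{prop}

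The second statement also follows, by taking line graphs, from Holyer's theorem~\cite{Holyer} that $3$-edge-colorability of $3$-regular graphs is $\NP$-hard.

\section{Case of $p=q=2$: two points per measure}\label{sec:standard}

For the standard problem, the value of our instance has an exact formula.

\begin{lemma}[The value determines the maximum cut]\label{lem:cut}
Let $G$ be a graph on $[k]$ with $m$ edges and no isolated vertices. In polynomial time one can construct measures $\mu_1,\dots,\mu_k$, each uniform on two points of $\{0,1\}^{2m}$, for which
\[
\OPT_{2,2}=\frac{2}{k^2}\bigl((k-1)m-\maxcut(G)\bigr).
\]
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:exact} and~\ref{thm:approx}]
Given a graph, delete its isolated vertices and apply Lemma~\ref{lem:cut}. Knowing $\OPT_{2,2}$ within $\varepsilon=1/(2k^2)$ gives the integer $\maxcut(G)$ within $1/4$, and therefore exactly. Since $R_{2,2}\le 2m$, the ratio $R_{2,2}/\varepsilon$ is polynomial in $k$. Both theorems now follow from Proposition~\ref{prop:maxcut}.
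\end{proof}

\subsection{Proof of Lemma~\ref{lem:cut}}

Give each edge $\{u,v\}$ two coordinates, $(u,v)$ and $(v,u)$, and let $T$ swap them. Let $x_i$ be the indicator vector of the coordinates of the form $(i,v)$, and let $\mu_i$ be uniform on $\{x_i,Tx_i\}$.

Fix $c\in\{0,1\}^k$, and put $z_i=T^{c_i}x_i$ and $Z=\sum_iz_i$. The entry of $Z$ at $(u,v)$ is $(1-c_u)+c_v$. So the two entries of an edge are $1$ and $1$ if the edge is monochromatic, and $2$ and $0$ otherwise. This gives $\|Z\|_2^2=2m+2\,\cut(c)$. Also $\sum_i\|z_i\|_2^2=2m$, the sum of the degrees. The best center is the mean $Z/k$, so
\[
\min_{y}\frac1k\sum_{i=1}^k\|z_i-y\|_2^2=\frac1k\sum_{i=1}^k\|z_i\|_2^2-\frac{\|Z\|_2^2}{k^2}=\frac{2}{k^2}\bigl((k-1)m-\cut(c)\bigr).
\]
Minimize over $c$ and apply Proposition~\ref{prop:orbit}. \qed

\section{Case of general $p$ and $q$: three points per measure}\label{sec:general}

Let $G$ be a $4$-regular graph on $[k]$, with $k$ even. It has $2k$ edges. For each edge $e$, choose signs $\sigma_{1,e},\dots,\sigma_{k,e}\in\{\pm1\}$ so that the two endpoints of $e$ get opposite signs, and exactly half of the other $k-2$ vertices get $+1$.

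Give each edge a block of three coordinates, so that $d=6k$, and write $[x]_e\in\R^3$ for block $e$ of a vector $x$. Define $x_1,\dots,x_k\in\{-1,0,1\}^d$ by
\begin{equation}\label{eq:embedding}
[x_i]_e=\begin{cases}\sigma_{i,e}\,f,& i\in e,\\ \sigma_{i,e}\,g,& i\notin e,\end{cases}
\qquad\text{where}\qquad
\begin{cases}f=(1,0,0),\quad g=(0,0,0)&\text{if } q>1,\\ f=(1,-1,0),\quad g=(1,1,1)&\text{if } q=1.\end{cases}
\end{equation}
Let $T$ shift every block cyclically by one position, and let $\mu_i$ be uniform on the three distinct points $x_i$, $Tx_i$, $T^2x_i$. We write $\OPT(G)$ for the value $\OPT_{p,q}$ of this instance.

\begin{lemma}[Gap between proper and improper colorings]\label{lem:gap}
For $q\in[1,\infty]$, there are a positive integer $\alpha$, depending only on $q$, and a number $\rho>0$, depending only on $k$ and $q$, with the following property. Let $c\in\Z_3^k$ and $z_i=T^{c_i}x_i$. Set $h=0$ if $c$ is a proper coloring of $G$, and $h=1$ otherwise.
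\begin{itemize}
\item[(i)] Every $y\in\R^d$ satisfies $\frac1k\sum_{i=1}^k\|z_i-y\|_q\ge\rho+hk^{-\alpha}$.
\item[(ii)] If $c$ is proper, then some $y\in\R^d$ satisfies $\|z_i-y\|_q=\rho$ for all $i\in[k]$.
\end{itemize}
\end{lemma}

We first deduce the theorem, and then prove the lemma in \S\ref{ssec:qbig} and \S\ref{ssec:qone}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\Delta=k^{-\alpha\lceil p\rceil}$. By Jensen's inequality and part (i), all $c$ and $y$ satisfy
\[
\frac1k\sum_{i=1}^k\|z_i-y\|_q^p\ \ge\ (\rho+hk^{-\alpha})^p\ \ge\ \rho^p+h\Delta .
\]
Together with part (ii) and Proposition~\ref{prop:orbit}, this gives
\begin{equation}\label{eq:gap}
\OPT(G)=\rho^p\ \text{ if $G$ is $3$-colorable},\qquad \OPT(G)\ge\rho^p+\Delta\ \text{ otherwise}.
\end{equation}

Now let $H$ be any $4$-regular graph, and let $G$ consist of two disjoint copies of $H$. Let $G'$ be the bipartite double cover of $H$: its vertex set is $V(H)\times\{0,1\}$, and it joins $(u,0)$ to $(v,1)$ whenever $u$ and $v$ are adjacent in $H$. Both graphs are $4$-regular on $k=2|V(H)|$ vertices, and $G'$ is $3$-colorable because it is bipartite. By~\eqref{eq:gap}, the difference $\OPT(G)-\OPT(G')$ is $0$ if $H$ is $3$-colorable, and is at least $\Delta$ otherwise.\footnote{The comparison with $G'$ saves us from evaluating $\rho^p$. In particular, $p$ and $q$ need not be computable reals.} Estimating both values within $\varepsilon=\Delta/5$ therefore decides whether $H$ is $3$-colorable.

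The two instances have $n=3$, $d=6k$, $\log U=O(\log k)$ and $R_{p,q}\le(12k)^p$, so an approximation scheme produces these estimates in $\poly(k)$ time. By Proposition~\ref{prop:color}, a deterministic scheme gives $\PT=\NP$. For a randomized scheme, take the median of a constant number of runs, so that each estimate fails with probability at most $1/6$. This gives $\NP\subseteq\BPP$.
\end{proof}

\subsection{Case $q\in(1,\infty]$}\label{ssec:qbig}

\begin{proof}[Proof of Lemma~\ref{lem:gap} for $q>1$]
Let $r\in[1,\infty)$ satisfy $1/q+1/r=1$, and set
\[
K=k-1,\qquad B=4K^r+4K,\qquad \rho=4KB^{-1/r},\qquad Z=\sum_{i=1}^kz_i .
\]
The vector $z_i$ has exactly four nonzero entries: for each edge $e\ni i$, it has $\sigma_{i,e}$ in position $c_i$ of block $e$. So the supports of $z_1,\dots,z_k$ are disjoint, except that the two endpoints of each monochromatic edge share one coordinate. There their entries are $+1$ and $-1$, and $Z$ vanishes.

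(i) Define
\[
w_i=\begin{cases}Kz_i&\text{on the support of } z_i,\\ -Z&\text{on all other coordinates.}\end{cases}
\]
Then $\sum_iw_i=0$. Indeed, at a coordinate where exactly one $z_i$ has a nonzero entry $s$, the sum is $Ks-(k-1)s=0$. At a shared coordinate it is $K-K=0$. At any other coordinate all terms vanish.

On the support of $z_i$, the vector $w_i$ has four entries $\pm K$. Each of its other nonzero entries is $\pm1$ and comes from one of the $4K$ nonzero entries of the vectors $z_j$, $j\ne i$. If some edge is monochromatic, then at least one of those $4K$ entries cancels in $Z$, because that edge has an endpoint other than $i$. Therefore $\|w_i\|_r^r\le B-h$ for every $i$. Since $\langle w_i,z_i\rangle=4K$, H\"older's inequality gives, for every $y$,
\[
4K=\frac1k\sum_{i=1}^k\langle w_i,z_i\rangle=\frac1k\sum_{i=1}^k\langle w_i,z_i-y\rangle\le(B-h)^{1/r}\cdot\frac1k\sum_{i=1}^k\|z_i-y\|_q .
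\]
The average distance is thus at least $4K(B-h)^{-1/r}$. For $h=0$ this equals $\rho$. For $h=1$, the mean value theorem and the bound $B\le8k^r$ show that it exceeds $\rho$ by at least
\[
\frac{4K}{r}B^{-1-1/r}\ \ge\ \frac1{rB^2}\ \ge\ \frac1{64\,r\,k^{2r}}\ \ge\ k^{-\alpha},
\qquad\text{where } \alpha=\lceil 2r+\log_2(64r)\rceil .
\]

(ii) Take $y=tZ$ with $t=4K/B$, and note that $1-t=tK^{r-1}$. Since $c$ is proper, the supports are disjoint. The nonzero entries of $z_i-y$ are therefore four of modulus $tK^{r-1}$ and $4K$ of modulus $t$. If $q<\infty$, then $(r-1)q=r$, and so
\[
\|z_i-y\|_q=t\,(4K^r+4K)^{1/q}=4KB^{1/q-1}=\rho .
\]
If $q=\infty$, then $r=1$, and all these entries have modulus $t=1/2=\rho$.
\end{proof}

\subsection{Case $q=1$}\label{ssec:qone}

\begin{proof}[Proof of Lemma~\ref{lem:gap} for $q=1$]
Set $\rho=6k-8$ and $\alpha=1$. The three cyclic shifts $f_0,f_1,f_2$ of $f=(1,-1,0)$ each have $\ell_1$ norm $2$, and they sum to zero. The endpoints of an edge $e=\{u,v\}$ have opposite signs, so
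\begin{equation}\label{eq:endpoints}
\bigl\|[z_u]_e-[z_v]_e\bigr\|_1=\|f_{c_u}+f_{c_v}\|_1=\begin{cases}2,&c_u\ne c_v,\\ 4,&c_u=c_v.\end{cases}
\end{equation}
The vector $g=(1,1,1)$ is fixed by the shift. Hence half of the other $k-2$ vertices have $[z_i]_e=g$, and half have $[z_i]_e=-g$.

(i) In block $e$, pair $u$ with $v$, and pair each $g$ with a $-g$, which lies at distance $6$ from it. The triangle inequality, applied to each pair, gives
\[
\sum_{i=1}^k\bigl\|[z_i]_e-[y]_e\bigr\|_1\ \ge\ \|f_{c_u}+f_{c_v}\|_1+3(k-2).
\]
Summing over the $2k$ edges and using~\eqref{eq:endpoints}, we get $\sum_i\|z_i-y\|_1\ge2k(3k-4)+2h=k\rho+2h$.

(ii) For each edge $e=\{u,v\}$, let $[y]_e$ be the midpoint of $[z_u]_e$ and $[z_v]_e$. By~\eqref{eq:endpoints}, it is at distance $1$ from both. Its entries lie in $[-1,1]$ and sum to zero, so it is at distance exactly $3$ from both $g$ and $-g$. Each vertex lies on $4$ of the $2k$ edges. Hence $\|z_i-y\|_1=4+3(2k-4)=\rho$ for all $i$.
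\end{proof}

\section{Discussion and outlook}\label{sec:discussion}

Our instances show that bounding the number of atoms does not make barycenters tractable, even for uniform measures with a common symmetry. The gaps are inverse polynomial in $k$. For $p=q=2$ they cannot be improved to a constant factor unless $\PT=\NP$, in view of the algorithm of~\cite{WX}.

For $p=q=2$, two atoms per measure is the least possible, since the barycenter of point masses is the point mass at their mean. For other $p$ and $q$ we used three atoms, and we have not determined whether two always suffice. We also used the coordinate value $-1$, whereas the construction in~\cite{AB} stays within $\{0,1\}^d$ for $1<q<\infty$, a feature that is not part of its theorem statements. It would be interesting to find an equally short argument that uses two atoms for every $p$ and $q$.

\end{document}
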